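# A short proof of the wavelet convergence rates for derivatives of the variance function in a heteroscedastic model

Claude

*Autonomous unpublished manuscript*

**Abstract:** Kou and Zhang stated $L^{\tilde p}$ risk bounds for a linear and a nonlinear wavelet estimator of the derivatives of a variance function, under uniform design with known mean. We give a short, elementary proof. For $\tilde p\ge2$ it yields their theorem under their assumptions, with a smaller logarithmic factor. For $1\le\tilde p<2$ the published statement is false, as two counterexamples show: a fourth moment of the noise has to be assumed, and the power of the logarithm has to be raised on part of the critical line. With these corrections, the same proof covers every $1\le \tilde p<\infty$.

**Keywords:** wavelet thresholding; derivative estimation; heteroscedastic model; $L^{\tilde p}$ risk

**Mathematics Subject Classification:** 62G07, 62G20, 42C40

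## 1. Introduction

Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be observations from the model

$$Y_i=f(X_i)U_i+g(X_i).\tag{1.1}$$

The pairs $(X_i,U_i)$ are i.i.d., $X_i$ is independent of $U_i$, $\mathrm E[U_i]=0$ and $\mathrm E[U_i^2]=1$. The mean function $g$ is known. The problem is to estimate the derivative $r^{(m)}$, $m\ge0$, of the variance function $r=f^2$ on $[0,1]$.

Kou and Zhang [1] studied two wavelet estimators for this problem under $L^{\tilde p}$ risk. The case $m=0$, $\tilde p=2$ was treated earlier by Chesneau et al. [2], using a truncation due to Delyon and Juditsky [3]. The proof in [1] follows the scheme of Donoho et al. [4], which is still in use; see Durastanti and Shevchenko [5]. It needs both moment bounds and deviation bounds for the empirical wavelet coefficients. It then divides the thresholding error into three sums, two of which are divided further by level and by parameter range.

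There are other general approaches. Donoho et al. [6] work on an event where all noise coefficients are small, and solve a problem of optimal recovery. Kerkyacharian and Picard [7] use unconditional bases, Temlyakov's inequality and weak Besov spaces, which for wavelets requires $\tilde p>1$. Kerkyacharian et al. [8] estimate the levels with an auxiliary exponent, at the cost of extra logarithms.

Our proof for the nonlinear estimator rests on two inequalities between real numbers. The first is

$$\exp\big(z\,\mathbb I_{\{|z|\le1\}}\big)\le1+z+z^2 .\tag{1.2}$$

It controls the truncation bias and the deviation together. The second, (4.4) below, sums the error over the levels pointwise, before integration. For $\tilde p\ge2$, one application of it gives the thresholding bound of [1] in the dense, sparse and critical cases alike. We need no Bernstein inequality, no $\tilde p$th or $2\tilde p$th moment estimate for the truncated coefficients, no Besov embedding theorem and no Littlewood–Paley theory. No lemma of [1] is assumed.

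The ingredients have earlier sources. The use of a single good event comes from [6], and (1.2) is a variant of Catoni's device [9]. Inequality (4.4) is proved by Hedberg's splitting argument [10]. It is a form of Oru's lemma (see Brezis and Mironescu [11]), and the same geometric summation underlies Temlyakov's inequality in [7]. Auxiliary exponents appear in [4,8]. Lemma 4.2 is a case of Rosenthal's inequality [12], for which we include a standard short proof. The contribution here is their combination into a direct proof, together with the corrections for $\tilde p<2$.

We write $A\lesssim B$ if $A\le cB$ with $c$ independent of $n$, of the wavelet indices and of the sample. We write $A\sim B$ if $A\lesssim B\lesssim A$. Throughout, $n$ is large, $x_+=\max\{x,0\}$, and

$$\nu:=m+\tfrac12,\qquad \varepsilon:=\sqrt{\ln n/n},\qquad \Lambda_j:=\{0,\dots,2^j-1\}.$$

We use Daubechies wavelets of class $C^m$ and of regularity $t>s$, where $s$ is the Besov smoothness below. The treatment of the endpoints is implicit in [1], and we take that of Cohen et al. [13]. (Periodized wavelets and periodic Besov spaces work equally well.) With $\chi$ standing for $\phi$ or $\psi$, the basis has the following standard properties.

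- For every $j$ at least some fixed $\tau$, the system $\{\phi_{j,k}\}_{k\in\Lambda_j}\cup\{\psi_{l,k}\}_{l\ge j,\,k\in\Lambda_l}$ is an orthonormal basis of $L^2([0,1])$.
- $\chi_{j,k}$ vanishes outside $\{|x-k2^{-j}|\le C2^{-j}\}$. Moreover, $|\chi_{j,k}|\lesssim2^{j/2}$ and $|\chi^{(m)}_{j,k}|\lesssim2^{j\nu}$.

For $h\in L^1([0,1])$, put $\alpha_{j,k}=\langle h,\phi_{j,k}\rangle$, $\beta_{j,k}=\langle h,\psi_{j,k}\rangle$ and $P_jh=\sum_k\alpha_{j,k}\phi_{j,k}$. The $P_j$ are uniformly bounded on $L^1$ by the second property, so $P_jh\to h$ in $L^1$ by density of $L^2$. As in [1], the Besov norm is defined through the coefficients. Thus $h\in L^p$ belongs to $B^s_{p,q}([0,1])$ when the sequence

$$a_j:=2^{j(s+\frac12-\frac1p)}\Big(\sum_k|\beta_{j,k}|^p\Big)^{1/p}$$

belongs to $\ell_q$.

**Lemma 1.1.** *For $v\ge1$ and real numbers $c_k$,*

$$\Big\|\sum_k|c_k\chi_{j,k}|\Big\|_v^v\lesssim2^{j(v/2-1)}\sum_k|c_k|^v.\tag{1.3}$$

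*Let $h\in B^s_{p,q}([0,1])$ and $b_j:=\sum_k|\beta_{j,k}\psi_{j,k}|$. Then, for every $v>0$,*

$$\|b_j\|_v^v\lesssim a_j^v\,2^{-j\sigma(v)},\qquad \sigma(v):=sv-(v/p-1)_+.\tag{1.4}$$

*If $\tilde p\ge1$ and $s':=s-(1/p-1/\tilde p)_+>0$, then*

$$\|h-P_jh\|_{\tilde p}\lesssim2^{-js'}.\tag{1.5}$$

*Proof.* At each point only boundedly many $\chi_{j,k}$ of level $j$ are nonzero, and $\|\chi_{j,k}\|_v^v\lesssim2^{j(v/2-1)}$. This gives (1.3). For $v\ge p$, (1.4) follows from (1.3) and $\|\cdot\|_{\ell_v}\le\|\cdot\|_{\ell_p}$. For $v<p$, use $\|b_j\|_v\le\|b_j\|_p$. Finally, $\|h-P_jh\|_{\tilde p}\le\sum_{l\ge j}\|b_l\|_{\tilde p}$ and $\sigma(\tilde p)=\tilde ps'$. □

## 2. Wavelet estimators and main theorem

Assumptions A1–A5 are those of [1].

**A1:** $r$ is bounded.

**A2:** $r^{(i)}(0)=r^{(i)}(1)=0$ for $0\le i<m$.

**A3:** $g$ is bounded and known.

**A4:** $X_1$ is uniform on $[0,1]$.

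**A5:** $\mathrm E|U_1|^{2\tilde p}<\infty$.

The next assumption follows from A5 when $\tilde p\ge2$.

**A6:** $\mathrm E[U_1^4]<\infty$.

For a basis function $\chi_{j,k}$, set

$$K_i(\chi_{j,k}):=(-1)^m\Big(Y_i^2\chi_{j,k}^{(m)}(X_i)-\int_0^1g^2\chi_{j,k}^{(m)}\,dx\Big).$$

Let $t_j:=2^{mj}\varepsilon$ and $\rho_j:=2^{mj}/\varepsilon$; these are called $t_n$ and $\rho_n$ in [1]. The empirical coefficients are

$$\hat\alpha_{j,k}:=\frac1n\sum_{i=1}^nK_i(\phi_{j,k}),\qquad
\hat\beta_{j,k}:=\frac1n\sum_{i=1}^nK_i(\psi_{j,k})\,\mathbb I_{\{|K_i(\psi_{j,k})|\le\rho_j\}},$$

and the estimators of Kou and Zhang are

$$\hat r_n^{lin}:=\sum_{k\in\Lambda_{j_*}}\hat\alpha_{j_*,k}\phi_{j_*,k},\qquad
\hat r_n^{non}:=\hat r_n^{lin}+\sum_{j=j_*}^{j_1}\sum_{k\in\Lambda_j}\hat\beta_{j,k}\mathbb I_{\{|\hat\beta_{j,k}|\ge\kappa t_j\}}\psi_{j,k}.$$

Define

$$p_0:=\frac{\tilde p(2m+1)}{2s+2m+1},\qquad
\delta:=\begin{cases}\dfrac{s}{2s+2m+1},&p>p_0,\\[2mm]\dfrac{s-1/p+1/\tilde p}{2(s-1/p)+2m+1},&p\le p_0.\end{cases}$$

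We call $p=p_0$ the critical line.

**Main theorem.** *Consider model (1.1) under A1–A6. Let $p,q,\tilde p\in[1,\infty)$ and $r^{(m)}\in B^s_{p,q}([0,1])$, where either $p>\tilde p$ and $s>0$, or $p\le\tilde p$ and $s>1/p$.*

*(a) If $s'=s-(1/p-1/\tilde p)_+$ and $2^{j_*}\sim n^{\frac1{2s'+2m+1}}$, then*

$$\mathrm E\big\|\hat r_n^{lin}-r^{(m)}\big\|_{\tilde p}^{\tilde p}\lesssim n^{-\frac{\tilde ps'}{2s'+2m+1}}.\tag{2.1}$$

*(b) If $2^{j_*}\sim n^{\frac1{2t+2m+1}}$ with $t>s$, $2^{j_1}\sim(n/\ln n)^{\frac1{2m+1}}$, and $\kappa$ is a sufficiently large constant, then*

$$\mathrm E\big\|\hat r_n^{non}-r^{(m)}\big\|_{\tilde p}^{\tilde p}\lesssim L_n\Big(\frac{\ln n}n\Big)^{\tilde p\delta},\qquad
L_n:=\begin{cases}1,&p\ne p_0,\\(\ln n)^{(1-p/q)_+},&p=p_0.\end{cases}\tag{2.2}$$

**Remark 1.** The theorem of [1] asserts (2.1) and

$$\mathrm E\big\|\hat r_n^{non}-r^{(m)}\big\|_{\tilde p}^{\tilde p}\lesssim(\ln n)^{\tilde p-1}\Big(\frac{\ln n}n\Big)^{\tilde p\delta}\tag{2.3}$$

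under A1–A5, also with $\kappa$ large. For $\tilde p\ge2$, A6 is automatic and $L_n\le\ln n\le(\ln n)^{\tilde p-1}$. In this range that theorem therefore follows in full.

**Remark 2.** For $\tilde p<2$, A6 is not stated in [1], but the second moment estimates in the proof of Lemma 4.3 there use it. Example 3.1 shows that (2.1) and (2.3) can both fail without it.

**Remark 3.** Under A6, (2.2) implies (2.3) unless

$$p=p_0\quad\text{and}\quad\tilde p+p/q<2.\tag{2.4}$$

One such case is $(m,s,p,q,\tilde p)=(1,\frac65,1,10,\frac95)$. Example 3.2 shows that (2.3) is false for all admissible parameters satisfying (2.4). The gap in [1] is at (4.23), where a geometric sum is bounded by its last term even when its ratio is $1$. Hence, under A6, the main theorem gives (2.3) for exactly those parameters for which it is true.

## 3. Two counterexamples

This section only justifies the two corrections; the proof of the main theorem does not use it. We need two further standard properties of the basis. Constants lie in the span of $\{\phi_{j,k}\}_k$, and the wavelets away from the endpoints are orthogonal to polynomials of degree at most $m$.

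**Example 3.1.** *For every $1\le\tilde p<2$, there is a model satisfying all hypotheses of the main theorem except A6, for which (2.1) and (2.3) both fail.*

*Proof.* Choose $\theta\in(\tilde p,1+\tilde p/2)$. Let $U_1$ be symmetric, with $\mathrm P(U_1^2>x)=(x_0/x)^\theta$ for $x\ge x_0:=(\theta-1)/\theta$. Then $\mathrm E[U_1^2]=1$ and A5 holds. Take $m=0$, $g=0$, $r=1$ and $p=q=2$. Choose $s$ so large that $\tilde ps/(2s+1)>\theta-1$.

Since $P_j1=1$ and $\int_0^1\psi_{j,k}=0$, either estimator $\hat r$ satisfies $\int_0^1\hat r=\frac1n\sum_iU_i^2$. Hence

$$\mathrm E\|\hat r-r\|_{\tilde p}^{\tilde p}\ge\mathrm E\Big|\frac1n\sum_iU_i^2-1\Big|^{\tilde p}\ge\mathrm P\big(\max_iU_i^2>2n\big)\sim n^{1-\theta}.$$

The right sides of (2.1) and (2.3) are $o(n^{1-\theta})$. □

**Example 3.2.** *Let $p=p_0$, $s>1/p$ and $0\le\zeta<1-p/q$. There is a fixed model satisfying the hypotheses of the main theorem such that, for $j_*,j_1$ as in (b) and every $\kappa>1$, the risk of $\hat r_n^{non}$ is not $O\big((\ln n)^\zeta(\ln n/n)^{\tilde p\delta}\big)$.*

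*Proof.* Here $(s+\nu)p=\nu\tilde p$ and $2\delta\tilde p=\tilde p-p$. Fix

$$\frac1q<\mu<\frac{1-\zeta}p,\qquad\frac1{s+\nu}<c_1<c_2<\frac1{s+\nu-1/p},$$

and note that $c_2<1/\nu\le2$. Put

$$J_n:=\{j:\varepsilon^{-c_1}\le2^j\le\varepsilon^{-c_2}\},\qquad N_j:=\Big\lfloor2^j\big((\ln n)^\mu\,\varepsilon\,2^{j(s+\nu)}\big)^{-p}\Big\rfloor .$$

For large $n$ we have $J_n\subset[j_*,j_1]$ and $|J_n|\sim\ln n$. The choice of $c_2$ gives $\min_{J_n}N_j\to\infty$, and that of $c_1$ gives $\sum_{J_n}2^{-j}N_j\to0$. We can therefore select $N_j$ wavelets at each level $j\in J_n$ so that all their supports are disjoint and lie in $I:=[\frac13,\frac23]$. Call the resulting index set $\Gamma_n$, and let $h_n:=\sum_{\Gamma_n}t_j\psi_{j,k}$.

The function $h_n$ has $a_j\le(\ln n)^{-\mu}$, so its Besov norm is $O((\ln n)^{1/q-\mu})=o(1)$. Choose $n_1<n_2<\cdots$ so that these norms are summable and the sets $J_{n_l}$ are disjoint. Then $H:=\sum_lh_{n_l}$ lies in $B^s_{p,q}$, and the series converges uniformly because $s>1/p$.

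Let $R$ be the $m$-fold primitive of $H$ from $0$. It is bounded, and it vanishes outside $I$ by the vanishing moments. Define $r$ by adding to $R$ a nonnegative function in $C_c^\infty(0,1)$ that equals $\|R\|_\infty$ on $I$. Then $r\ge0$ and $r^{(m)}\in B^s_{p,q}$. With $g=0$ and $U_1=\pm1$ equally likely, A1–A6 hold.

Let $n=n_l$ and $(j,k)\in\Gamma_n$. The coefficient of $r^{(m)}$ is $\beta_{j,k}=t_j$. Since $|K_i(\psi_{j,k})|\lesssim2^{j\nu}=o(\rho_j)$ uniformly on $\Gamma_n$, no truncation occurs. By Lemma 4.1, $\hat\beta_{j,k}$ has mean $t_j$ and variance $O(t_j^2/\ln n)$. By Chebyshev's inequality it is discarded with probability at least $\frac12$.

Write $e:=\hat r_n^{non}-r^{(m)}$. Hölder's inequality on each of the disjoint supports gives

$$\mathrm E\|e\|_{\tilde p}^{\tilde p}\gtrsim\sum_{\Gamma_n}2^{j(\tilde p/2-1)}\,\mathrm E|\langle e,\psi_{j,k}\rangle|^{\tilde p}\gtrsim\sum_{j\in J_n}N_j2^{j(\nu\tilde p-1)}\varepsilon^{\tilde p}\sim(\ln n)^{1-\mu p}\,\varepsilon^{\tilde p-p}.$$

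Since $1-\mu p>\zeta$, the claim follows. □

## 4. Proof of main theorem

In this section $h:=r^{(m)}$ and $w:=\max\{\tilde p,2\}$, and the hypotheses of the main theorem are in force.

### 4.1. Auxiliary results

**Lemma 4.1.** *For $K=K_1(\chi_{j,k})$ and $1\le v\le w$,*

$$\mathrm E[K]=\langle h,\chi_{j,k}\rangle,\qquad\mathrm E|K|^v\lesssim2^{j(\nu v-1)}.$$

*In particular, $\mathrm E[K^2]\le c_02^{2mj}$ for a constant $c_0$.*

*Proof.* We have $\mathrm E[Y_1^2\mid X_1]=r(X_1)+g^2(X_1)$, so $\mathrm E[K]=(-1)^m\int_0^1r\chi_{j,k}^{(m)}$. Integrate by parts $m$ times; the boundary terms vanish by A2. Next, $\mathrm E[|Y_1|^{2v}\mid X_1]\lesssim1$ by A1, A3, A5 and A6. Hence $\mathrm E|K|^v\lesssim\|\chi_{j,k}^{(m)}\|_v^v\lesssim2^{j(\nu v-1)}$. □

**Lemma 4.2.** *If $2^j\lesssim n$, then $\mathrm E|\hat\alpha_{j,k}-\alpha_{j,k}|^{\tilde p}\lesssim(2^{mj}/\sqrt n)^{\tilde p}$.*

*Proof.* Let $\xi_i:=(K_i(\phi_{j,k})-\alpha_{j,k})/(2^{mj}\sqrt n)$, $S_i:=\xi_1+\dots+\xi_i$ and $A:=\mathrm E|S_n|^w<\infty$. It suffices to prove $A\lesssim1$. By Lemma 4.1,

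$$\mathrm E[\xi_i]=0,\qquad n\mathrm E[\xi_i^2]\lesssim1,\qquad n\mathrm E|\xi_i|^w\lesssim(2^j/n)^{w/2-1}\lesssim1.$$

Taylor's formula gives

$$|x+y|^w\le|x|^w+w|x|^{w-2}xy+C(|x|^{w-2}y^2+|y|^w).$$

Put $x=S_{i-1}$ and $y=\xi_i$, take expectations, and sum over $i$. The linear terms vanish, and $\mathrm E|S_{i-1}|^{w-2}\le A^{1-2/w}$ by Jensen's inequality. Thus $A\lesssim A^{1-2/w}+1$, which implies $A\lesssim1$. □

**Lemma 4.3.** *For every $\kappa>0$,*

$$\mathrm P\big(|\hat\beta_{j,k}-\beta_{j,k}|>\kappa t_j/2\big)\le2n^{c_0-\kappa/2}.$$

*Proof.* Inequality (1.2) holds because $e^z\le1+z+z^2$ for $|z|\le1$, while $z+z^2\ge0$ for $|z|>1$. Apply it to $z=\pm K_i(\psi_{j,k})/\rho_j$. Since $2^{2mj}/\rho_j^2=\varepsilon^2$, independence and Lemma 4.1 give

$$\mathrm E\,e^{\pm n\hat\beta_{j,k}/\rho_j}\le\big(1\pm\beta_{j,k}/\rho_j+c_0\varepsilon^2\big)^n\le n^{c_0}\,e^{\pm n\beta_{j,k}/\rho_j}.$$

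Now use Markov's inequality and $nt_j/\rho_j=\ln n$. □

The last lemma is deterministic. It uses the exponent $u:=(1-2\delta)\tilde p$. By the definition of $\delta$,

$$u=p_0\quad\text{if }p>p_0,\qquad u=\frac{\nu\tilde p-1}{s+\nu-1/p}=p+\frac{(s+\nu)(p_0-p)}{s+\nu-1/p}\quad\text{if }p\le p_0.$$

In the second case $p<\tilde p$, so $s>1/p$. Hence $0<u<\tilde p$, and $u=p$ exactly when $p=p_0$. In both cases

$$\sigma(u)=\nu(\tilde p-u).\tag{4.1}$$

The hypotheses on $s$ make $\sigma$ increasing on $(0,\tilde p]$. Therefore $2\delta\nu\tilde p=\sigma(u)\le\min\{su,\tilde ps'\}$, that is,

$$2\delta\le\frac s{s+\nu},\qquad2\delta\le\frac{s'}\nu.\tag{4.2}$$

**Lemma 4.4.** *Let $\lambda_j:=\varepsilon2^{j\nu}$, and let $j_*,j_1$ be as in (b). Then*

$$\Big\|\sum_{j=j_*}^{j_1}\min\{b_j,\lambda_j\}\Big\|_{\tilde p}^{\tilde p}\lesssim L_n\,\varepsilon^{2\delta\tilde p}.\tag{4.3}$$

*Proof.* Fix $0<v<\tilde p$. For every finite set $J$ of levels we have, pointwise and with a constant independent of $J$,

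$$\Big(\sum_{j\in J}\min\{b_j,\lambda_j\}\Big)^{\tilde p}\lesssim\sum_{j\in J}b_j^v\lambda_j^{\tilde p-v}.\tag{4.4}$$

Indeed, write the right side as $M^{\tilde p}$; we may assume $M>0$. Then $b_j\le M(M/\lambda_j)^{(\tilde p-v)/v}$ for each $j\in J$. Since $(\lambda_j)$ is geometric,

$$\sum_{j\in J}\min\{b_j,\lambda_j\}\le\sum_{\lambda_j\le M}\lambda_j+M\sum_{\lambda_j>M}(M/\lambda_j)^{(\tilde p-v)/v}\lesssim M.$$

Integrating (4.4) and using (1.4), we obtain

$$\Big\|\sum_{j\in J}\min\{b_j,\lambda_j\}\Big\|_{\tilde p}^{\tilde p}\lesssim\varepsilon^{\tilde p-v}\sum_{j\in J}a_j^v\,2^{j[\nu(\tilde p-v)-\sigma(v)]}.\tag{4.5}$$

Take $v=u$ and $J=\{j_*,\dots,j_1\}$. The bracket vanishes by (4.1). By Hölder's inequality and $|J|\lesssim\ln n$, the right side is

$$\varepsilon^{2\delta\tilde p}\sum_{j\in J}a_j^u\lesssim\varepsilon^{2\delta\tilde p}(\ln n)^{(1-u/q)_+}.$$

This proves (4.3) for $p=p_0$. (For $\tilde p\ge2$ it already suffices for (2.3), whatever $p$ is.)

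If $p\ne p_0$, then $u\ne p$, so $\sigma$ is affine near $u$. Hence there are $\gamma>0$ and a small $\eta>0$ such that the bracket equals $\gamma(u-v)$ for $v=u\pm\eta\in(0,\tilde p)$. As $(a_j)$ is bounded, the right side of (4.5) is then

$$\lesssim\varepsilon^{2\delta\tilde p}\sum_{j\in J}(\varepsilon2^{j\gamma})^{u-v}.$$

Apply this with $v=u-\eta$ to the levels where $\varepsilon2^{j\gamma}\le1$, and with $v=u+\eta$ to the others. Both geometric sums are $O(1)$, and the triangle inequality gives (4.3). □

### 4.2. Proof of main theorem

**Proof of (a).** By (1.3) and Lemma 4.2, whenever $2^{j_*}\lesssim n$,

$$\mathrm E\|\hat r_n^{lin}-P_{j_*}h\|_{\tilde p}^{\tilde p}\lesssim\big(2^{j_*\nu}/\sqrt n\big)^{\tilde p}.\tag{4.6}$$

By (1.5), $\|h-P_{j_*}h\|_{\tilde p}^{\tilde p}\lesssim2^{-j_*s'\tilde p}$. For $2^{j_*}\sim n^{1/(2s'+2\nu)}$, both bounds have the order stated in (2.1). □

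**Proof of (b).** Put

$$d_{j,k}:=\hat\beta_{j,k}\mathbb I_{\{|\hat\beta_{j,k}|\ge\kappa t_j\}}-\beta_{j,k},\qquad D:=\sum_{j=j_*}^{j_1}\sum_kd_{j,k}\psi_{j,k},$$

so that

$$\hat r_n^{non}-h=(\hat r_n^{lin}-P_{j_*}h)+(P_{j_1+1}h-h)+D.$$

Note that $2^{j_1\nu}\sim1/\varepsilon$. By (4.6), (1.5), (4.2) and $t>s$, the first two terms contribute to the risk at most a constant times

$$n^{-\frac{\tilde pt}{2(t+\nu)}}+\varepsilon^{\tilde ps'/\nu}\lesssim\varepsilon^{2\delta\tilde p}.$$

To bound $D$, let $\kappa\ge2c_0+3\tilde p+2$. Let $\Omega$ be the event that $|\hat\beta_{j,k}-\beta_{j,k}|\le\kappa t_j/2$ for all $j_*\le j\le j_1$ and $k\in\Lambda_j$. There are $O(n)$ such pairs, so Lemma 4.3 gives $\mathrm P(\Omega^c)\lesssim n^{-3\tilde p/2}$.

On $\Omega$, a retained coefficient has $|d_{j,k}|\le\kappa t_j/2\le|\beta_{j,k}|$, and a discarded one has $|d_{j,k}|=|\beta_{j,k}|\le3\kappa t_j/2$. Thus $|d_{j,k}|\le\min\{|\beta_{j,k}|,3\kappa t_j/2\}$. Since $t_j\sum_k|\psi_{j,k}|\lesssim\lambda_j$,

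$$|D|\lesssim\sum_{j=j_*}^{j_1}\min\{b_j,\lambda_j\}\qquad\text{on }\Omega.$$

For every sample, $|\hat\beta_{j,k}|\le\rho_j$ by the truncation, and $|\beta_{j,k}|\le\sqrt{c_0}\,2^{mj}\lesssim\rho_j$ by Lemma 4.1. Hence we always have $|D|\lesssim2^{j_1\nu}/\varepsilon\lesssim n$. Lemma 4.4 now yields

$$\mathrm E\|D\|_{\tilde p}^{\tilde p}\lesssim L_n\varepsilon^{2\delta\tilde p}+n^{\tilde p}\,\mathrm P(\Omega^c)\lesssim L_n\varepsilon^{2\delta\tilde p}+n^{-\tilde p/2}\lesssim L_n\varepsilon^{2\delta\tilde p},$$

because $\delta<\frac12$. This proves (2.2). □

## 5. Conclusions

The risk bound for the nonlinear estimator of Kou and Zhang follows from one exponential inequality and one pointwise geometric summation. The bound for the linear estimator needs only a moment estimate and the approximation error. For $\tilde p\ge2$ this proves their theorem in full, with a smaller logarithmic factor.

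For $\tilde p<2$ the theorem does not hold as published. With a finite fourth moment it holds except in the case (2.4), where $(\ln n)^{\tilde p-1}$ must be replaced by $(\ln n)^{1-p/q}$. For this estimator, that power cannot be lowered.
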